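# The Risk of the Noisy Rayleigh Quotient up to Small Relative Error, for Anisotropic Noise and General Schedules

Claude

*Autonomous unpublished manuscript*

## A RELATED WORK

**Normalization and Weight Decay** On a scale-invariant loss, weight decay and gradient noise together set the angular speed of SGD (van Laarhoven, 2017; Li et al., 2020; Wan et al., 2021). The source paper (Anonymous) studies this mechanism in the noisy Rayleigh quotient (NRQ). Its main theorem, numbered C.0.3 there, bounds the risk $r_t=1-\mathbb Ef_t$ from both sides, where $f_t$ is the squared overlap with the minimizer. That theorem has three limitations.

- The upper bound on the risk contains the unknown probability $\mathbb P(f_t<\xi)$.
- One bound uses the smallest eigengap and the other the largest, so they can differ by an arbitrarily large factor.
- The noise is isotropic, which makes the weight norm deterministic.

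Theorem 1 below replaces the two bounds by one explicit formula with small *relative* error, uniformly in time. It has no tail hypothesis. It allows any positive definite noise covariance, time-dependent learning rate and weight decay, and any initial direction, including saddle points. It requires a small effective learning rate, in a dimension-free sense that still allows a risk of order one.

For general scale-invariant losses, Li et al. (2022) prove fast mixing near a manifold of minimizers as $\eta\lambda\to0$. Graldi et al. (2026) give last-iterate upper bounds for prescribed rotational schedules, assuming that the iterates stay in a geodesically convex cap. Itin (2026) computes stationary fluctuations in a harmonic approximation with frozen radius. Corollary D.2.1 proves the continuous-time version of that prediction for the NRQ risk.

**Diffusions with a Quadratic Potential** With isotropic noise and constant norm, NRQ is spherical Langevin dynamics. The reduction of such dynamics to a linear Volterra equation goes back to Cugliandolo & Dean (1995) and Ben Arous et al. (2001). For spiked Wigner matrices, Liang et al. (2022) find the limiting overlap and its phase transition, and Gheissari et al. (2026) bound mixing times. Chen et al. (2026) follow a discretized dynamics from a random start, with additive error over polynomial horizons. These works assume isotropic noise at a fixed temperature. Here the temperature is a random process driven by the trajectory.

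Two further ideas are borrowed. Treating the phases before and after the overlap grows separately appears in Li et al. (2017) and Chen et al. (2026). The Gaussian description of departure from an unstable point, and local limit theorems for it, appear in Bakhtin (2008) and Bakhtin & Pajor-Gyulai (2018) for a fixed autonomous system.

## B PRELIMINARIES

We first state the result and then collect the tools for its proof.

### B.1 THE MODEL AND THE RISK FORMULA

Let $A=\operatorname{diag}(a_1,\dots,a_p)$ with $p\ge2$ and $a_1<a_2\le\dots\le a_p$. Put $\gamma_i=a_i-a_1$ and $\Gamma=A-a_1I$. Let $\Sigma\succ0$, and let $\eta_t>0$, $\lambda_t\ge0$ be deterministic and piecewise continuous. The direction $x$ and squared norm $M$ of the weight follow equations (9)–(10) of the source:

$$
\begin{aligned}
dx&=-\Big[hPAx+\tfrac12h^2\operatorname{tr}(P\Sigma)\,x\Big]dt-hP\Sigma^{1/2}dB,\\
dM&=\big[-2\lambda\eta M+\eta^2\operatorname{tr}(P\Sigma)/M\big]dt,
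\end{aligned}\tag{1}
$$

where $P=I-xx^T$ and $h=\eta/M$. Set $f_t=x_1(t)^2$ and $r_t=1-\mathbb Ef_t$. The subscript $\perp$ denotes coordinates $2,\dots,p$, and sums over coordinates run over these unless stated otherwise. (Itô's formula applied to (1) gives $2\gamma_i$ where Theorem C.0.3 of the source prints $\gamma_i$. All constants here follow (1).)

Let $\tau=\sum_i\Sigma_{ii}$. Define a deterministic reference norm, rate and clock by

$$
\tfrac{d}{dt}\hat M^2=-4\lambda\eta\hat M^2+2\eta^2\tau,\quad \hat M_0=M_0,\qquad \hat h=\eta/\hat M,\qquad H_t=\int_0^t\hat h_s\,ds.\tag{2}
$$

Put

$$
K(t,s)=\hat h_s^2\sum_i\Sigma_{ii}e^{-2\gamma_i(H_t-H_s)},\qquad b_t=\sum_ix_i(0)^2e^{-2\gamma_iH_t}.
$$

Write $(Kg)_t=\int_0^tK(t,s)g_s\,ds$, and let $u,\beta$ solve the scalar linear equations

$$
u=K(1+u),\qquad \beta=b+K\beta.\tag{3}
$$

The Gaussian vector

$$
Z(t)=e^{-H_t\Gamma}x(0)+\int_0^te^{-(H_t-H_s)\Gamma}\,\hat h_s\sqrt{\beta_s}\,\Sigma^{1/2}dB_s
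$$

satisfies $\mathbb E|Z_\perp(t)|^2=\beta_t$. With $\varphi(y)=y/(1+y)$ and $\varphi(\infty)=1$, the risk formula is

$$
\boxed{R_t=\mathbb E\,\varphi\Big(u_t+\frac{|Z_\perp(t)|^2}{Z_1(t)^2}\Big).}\tag{4}
$$

Its accuracy on $[0,t]$ is measured by

$$
\epsilon=\frac{\|\Sigma\|}{\gamma_2}\sup_{s\le t}\hat h_s,\qquad
\rho=\sum_i\frac{\Sigma_{ii}}{2\gamma_i}\,\sup_{s\le t}\hat h_s,\qquad
\omega=\sup_{0\le s\le H_t}\frac{\|(e^{-s\Gamma}\Sigma e^{-s\Gamma})_{\perp\perp}\|}{\operatorname{tr}(e^{-s\Gamma}\Sigma e^{-s\Gamma})_{\perp\perp}},
$$

and $\chi=\min(\rho,\omega)$.

**Assumption B.1.1.** *For some $\kappa\in(0,1)$:*

1. $\|\Sigma\|\le(1-\kappa)\operatorname{tr}\Sigma$;
2. $\Sigma_{11}(\Sigma^{-1})_{11}\le1/\kappa$;
3. $\rho\le1-\kappa$.

Every $\Sigma\succ0$ satisfies conditions 1 and 2 for some $\kappa$. Isotropic noise satisfies them with $\kappa=1/2$. Corollary D.2.1 shows that $\rho=1$ is the threshold for learning.

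**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, with the following property. Let Assumption B.1.1 hold on $[0,t]$, and take any*

$$
L\ge\max\Big\{2,\ \log\frac{\gamma_p}{\Sigma_{11}\inf_{s\le t}\hat h_s}\Big\}.
$$

*(i) If $\delta:=L^C(\epsilon+\chi)^{1/4}\le1$, then for every initial direction*

$$
(1-\delta)R_t-e^{-L}\ \le\ r_t\ \le\ (1+\delta)R_t+e^{-L}.\tag{5}
$$

*(ii) If $\delta:=L^C\epsilon^{1/4}\le1$ and $f_0\ge\sqrt\epsilon$, then (5) holds. It also holds with $\varphi(u_t+\beta_t/f_0)$ in place of $R_t$.*

*(iii) If $\delta:=L^C\epsilon^{1/4}\le1$ and $\gamma_2H_t\ge CL$, then (5) holds for every initial direction. It also holds with $\varphi(u_t)$ in place of $R_t$, and*

$$
\mathbb P\Big(\big|\sqrt{1-f_t}-\sqrt{\varphi(u_t)}\big|>\delta\Big)\le e^{-L}.\tag{6}
$$

**Remark 1.** The dimension does not enter $C$, and the condition number enters only through $L$. For fixed $A,\Sigma$ we have $\chi=O(\epsilon)$, so (i) applies at all times and from all starts when the rate is small. For isotropic noise and the two-level spectrum of the source, $\omega=1/(p-1)$, so in high dimension (i) applies up to $\rho=1-\kappa$. Inequality (6) bounds the tail that the source takes as an input.

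**Remark 2.** Unlike the source's bounds, Theorem 1 needs $\delta\le1$. It does not cover the initial period $\gamma_2H_t<CL$ when $f_0<\sqrt\epsilon$ and both $\rho$ and $\omega$ are of order one. The exponent $1/4$ is not claimed to be optimal. As in the source, the result concerns the SDE.

### B.2 REMOVING THE SPHERICAL CONSTRAINT

Until the end of Section C, we use $\gamma_2H$ as time, divide $\Gamma$ by $\gamma_2$, and divide $\Sigma$ by $\|\Sigma\|$. The rate becomes $T=\hat h\|\Sigma\|/\gamma_2$. In the new units

$$
\gamma_2=\|\Sigma\|=1,\quad e^{-L}\gamma_p\le T_s\Sigma_{11}\le T_s\le\epsilon,\quad \rho\le\epsilon\tau/2,\quad \tau\ge\kappa,\quad T_s\tau\le2\gamma_p\le2e^L.\tag{7}
$$

We use the following conventions.

- A quantity is *negligible*, written $\mathfrak n$, if for each fixed $Q$ it is at most $e^{-QL}$ once the constants $C$ in the statement are large enough in terms of $Q$ and $\kappa$. Only finitely many values of $Q$ are needed in the end.
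- "W.h.p." means outside an event of negligible probability.
- $X\simeq X'$ means $|X-X'|\le L^C\epsilon^{1/4}X'+\mathfrak n$.
- By enlarging the constant in Theorem 1, we may assume that $\epsilon$ is *small*, meaning below any fixed negative power of $L$. In part (i) the same applies to $\chi$. Since $\epsilon\ge e^{-L}$, it follows that $L$ is large and $L^C\le e^L$.

The function $\varphi$ is increasing and concave, and $\varphi(ay)\le a\varphi(y)$ for $a\ge1$. Both $\varphi(y)$ and $\sqrt{\varphi(y^2)}$ are 1-Lipschitz.

**Lemma B.2.1.** *Let $\theta=h/\hat h$. There is a Brownian motion $W$ with covariance $\Sigma$ such that $x=Y/|Y|$, where $Y(0)=x(0)$ and*

$$
dY=-\theta\Gamma Y\,ds+\theta\sqrt T\,|Y|\,\big(dW+\theta\sqrt T\,\Sigma x\,ds\big).\tag{8}
$$

*Proof.* Let $W$ be the rescaled time change of $-\Sigma^{1/2}B$. The process $\log|Y|$ has locally bounded coefficients, so $Y\ne0$. The second-order Itô term of $Y/|Y|$ is $-\theta^2T[P\Sigma x+\frac12\operatorname{tr}(P\Sigma)x]\,ds$. Its first part cancels the last drift in (8). What remains is (1) in the new units. □

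**Lemma B.2.2.** *Let $\varsigma=M^2/\hat M^2-1$ and $E_s=\Sigma_{11}-x(s)^T\Sigma x(s)$. Then $|E|\le|x_\perp|$ and*

$$
\varsigma_s=\int_0^s2\tau T_q\,e^{-2\tau\int_q^sT}\ \frac{E_q}{\tau}\,dq.\tag{9}
$$

*The quantity $|\varsigma|$ grows at rate at most $2\epsilon$, and $\theta=(1+\varsigma)^{-1/2}$ satisfies*

$$
\sqrt\kappa\le\theta\le1/\sqrt\kappa,\qquad|\theta-1|\le C/\tau.\tag{10}
$$

*If (2) is restarted at any time from the actual value of $M$, the ratio of the new reference rate to $\hat h$ also satisfies (10). The restarted problem therefore has $\epsilon'\le C\epsilon$ and $\rho'\le\rho+C\epsilon$, and it admits $L'=L+\log(1/\kappa)$.*

*Proof.* The matrix $xx^T-e_1e_1^T$ has eigenvalues $\pm|x_\perp|$ and otherwise zero, and $0\preceq\Sigma\preceq I$. This bounds $E$. Since $\operatorname{tr}(P\Sigma)=\tau+E$, equations (1) and (2) give $\dot\varsigma=2T(E-\tau\varsigma)$. This proves (9) and the growth bound.

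Both $\tau$ and $\tau+E$ lie in $[\kappa\operatorname{tr}\Sigma,\operatorname{tr}\Sigma]$, and the weight in (9) has mass at most one. Hence $\kappa\le1+\varsigma\le1/\kappa$ and $|\varsigma|\le1/\tau$, which gives (10). A restarted reference solves the same equation with $E=0$ after the restart, so it obeys the same bounds. Finally $\rho/\tau\le\epsilon/2$. □

### B.3 FROM MARTINGALES TO PATHWISE BOUNDS

We use three standard facts. A continuous local martingale $\mathcal M$ started at zero satisfies $\mathbb P(\sup_{s\le t}|\mathcal M_s|\ge y,\ \langle\mathcal M\rangle_t\le v)\le2e^{-y^2/2v}$ (Revuz & Yor, 1999). For a Gaussian vector $X$ with any mean and covariance $V$, Gaussian concentration and a direct computation give

$$
\big\||X|-(\mathbb E|X|^2)^{1/2}\big\|_n\le C\sqrt{n\|V\|},\qquad \operatorname{Var}|X|^2\le4\|V\|\,\mathbb E|X|^2,\tag{11}
$$

where $\|\cdot\|_n$ is the $n$-th moment norm. If $X\not\equiv0$, the inequality of Carbery & Wright (2001) for quadratic polynomials gives

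$$
\mathbb P\big(|X|^2\le a^2\,\mathbb E|X|^2\big)\le Ca.\tag{12}
$$

The constants in (11) and (12) are absolute.

**Lemma B.3.1.** *Let $m\ge0$ be a continuous local supermartingale with $d\langle m\rangle\le Cm\,dI$, where $I$ is increasing and $I_0=0$. Fix $\iota>0$. Then w.h.p. on $\{I_t\le\iota\}$ we have $\sqrt{m_t}\le\sqrt{m_0}+L^C\sqrt\iota$. For a local submartingale the conclusion is $\sqrt{m_t}\ge\sqrt{m_0}-L^C\sqrt\iota$.*

*Proof.* Apply Itô's formula to $\sqrt{m+\iota}$. The martingale part has bracket at most $CI$, and the second-order term has size at most $CI/\sqrt\iota$. The remaining drift has the required sign. □

### B.4 VOLTERRA WEIGHTS

To absorb the randomness of $\theta$, we perturb the kernel by a parameter $\alpha$. Products of kernels denote composition. Define

$$
K^{[\alpha]}(t,s)=e^\alpha T_s\sum_i\Sigma_{ii}e^{-2(1-\alpha)\gamma_i(t-s)},\qquad \mathcal K^\alpha=\sum_{j\ge1}(K^{[\alpha]})^j,\qquad u^\alpha(t,s)=\int_s^t\mathcal K^\alpha(t,q)\,dq,
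$$

$$
w_i^\alpha(t,s)=e^{-2(1-\alpha)\gamma_i(t-s)}+\int_s^t\mathcal K^\alpha(t,q)\,e^{-2(1-\alpha)\gamma_i(q-s)}dq.
$$

We omit the superscript when $\alpha=0$. Then $u_t=u(t,0)$ and $\beta_t=\sum_iw_i(t,0)x_i(0)^2$. Moreover

$$
\partial_sw_i^\alpha=2(1-\alpha)\gamma_iw_i^\alpha-\mathcal K^\alpha,\qquad \mathcal K^\alpha(t,s)=e^\alpha T_s\sum_i\Sigma_{ii}w_i^\alpha(t,s).\tag{13}
$$

Fix $\alpha_0\in(0,1/2)$ with $e^{\alpha_0}(1-\kappa)/(1-\alpha_0)\le1-\kappa/2$.

**Lemma B.4.1.**

*(a) For $|\alpha|\le\alpha_0$ we have $w_i^\alpha,u^\alpha\le C$. Both $w_i(t,s)$ and $u_t-u(t,s)$ are at most $Ce^{-2\alpha_0(t-s)}$.*

*(b) For $|\alpha|\le\alpha_0/L$ we have $|w_i^\alpha-w_i|\le CL|\alpha|w_i+\mathfrak n$, and likewise for $u^\alpha$.*

*(c) For $0\le\alpha\le\alpha_0/L$ we have $\sum_{j\ge0}(j+1)(K^{[\alpha]})^jb\le L^C\beta+\mathfrak n$. In particular $\mathcal K\beta\le L^C\beta+\mathfrak n$.*

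*Proof.* (a) On bounded functions, $K^{[\alpha]}$ has norm at most $1-\kappa/2$. Since $\gamma_i\ge1$, raising $\alpha$ from $0$ to $\alpha_0$ multiplies each term of $w_i(t,s)$ and $\mathcal K(t,s)$ by at least $e^{2\alpha_0(t-s)}$.

(b) Each of these functions $F(\alpha)$ is a positive mixture of increasing exponentials in $\alpha$. It is therefore increasing and log-convex. Let $\alpha_1\le\alpha_2$ be the numbers $0,\alpha$ in order. Then $F(\alpha_2)\le F(\alpha_1)^{1-a}F(\alpha_0)^a$ for some $0\le a\le|\alpha|/\alpha_0\le1/L$. If $F(\alpha_1)\ge e^{-QL}$, the ratio $F(\alpha_2)/F(\alpha_1)$ is at most $1+CL|\alpha|$. Otherwise both values are at most $Ce^{-QL/2}$.

(c) The terms with $j>CL$ have negligible sum. The others sum to at most $CL\sum_iw_i^\alpha(\cdot,0)x_i(0)^2$, to which (b) applies. □

## C PROOF OF THEOREM 1

We first work on a window of length $t\le C_1L$, where $C_1$ depends only on $\kappa$. This restriction is in force through Proposition C.0.6. The numbers $\epsilon,\rho$ are used only as upper bounds.

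**Definition C.0.1.** *Let $\sqrt\epsilon\le\mu\le L^C\epsilon^{1/4}$ and $c\in\{0,1\}$. A process of type $c$ is a solution of*

$$
dY=-\theta\Gamma Y\,ds+\vartheta\sqrt{TN}\,dW,\qquad N=cY_1^2+|Y_\perp|^2,\qquad Y(0)=x(0),
$$

*with $N_0>0$, where $\theta,\vartheta>0$ are any adapted processes with $|\theta-1|\le\mu$ and $|\log\vartheta^2|\le\mu$.*

As before, $N$ never vanishes. We realize $Z$ using the same $W$, so that $dZ=-\Gamma Z\,ds+\sqrt{T\beta}\,dW$. Statements about the future of a stopping time $S\le t$ are conditional on $\mathcal F_S$.

For $s\ge S$ put

$$
m_s^\alpha=c\,u^\alpha(t,s)Y_1(S)^2+\sum_iw_i^\alpha(t,s)Y_i(s)^2.
$$

Then $m_t^\alpha=|Y_\perp(t)|^2$ and $d\langle m^\alpha\rangle\le Cm^\alpha TN\,ds$. By (13), the drift of $m^\alpha$ is

$$
2(1-\alpha-\theta)\sum_i\gamma_iw_i^\alpha Y_i^2+\mathcal K^\alpha(t,s)\big[e^{-\alpha}\vartheta^2N-cY_1(S)^2-|Y_\perp|^2\big].\tag{14}
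$$

The first lemma says that the total noise still to come can be predicted at any time. Define the predictions

$$
n^S_s=c\,(1+u(s,S))Y_1(S)^2+\sum_iw_i(s,S)Y_i(S)^2,\qquad v_S=\int_S^tT_sn_s^S\,ds.
$$

Since $e^{-2\gamma_p(s-S)}N_S\le n_s^S\le CN_S$, (7) gives

$$
e^{-2L}(t-S)N_S\le\tfrac12e^{-L}\big(1-e^{-2\gamma_p(t-S)}\big)N_S\le\Sigma_{11}v_S\le v_S\le L^C\epsilon N_S.\tag{15}
$$

**Lemma C.0.2** (Remaining noise)**.** *W.h.p.,*

$$
\int_S^tTN\,ds\le(1+L^C\mu)v_S,\qquad\sup_{S\le s\le t}|Y_1(s)-Y_1(S)|\le L^C\sqrt{v_S}.\tag{16}
$$

*For type 0 we also have, w.h.p.,*

$$
\int_S^tT\big(\vartheta\sqrt N-\sqrt{n^S}\big)^2ds\le L^C\mu\,v_S.\tag{17}
$$

*Proof.* Put $z_1(s)=c\int_s^tT_q(1+u^\mu(q,s))\,dq$ and $z_i(s)=\int_s^tT_qw_i^\mu(q,s)\,dq$ for $i\ge2$. All are at most $C\epsilon t$. With $g=T(1+e^\mu\sum_i\Sigma_{ii}z_i)$, (13) gives

$$
\dot z_1=-cg,\qquad \dot z_i=2(1-\mu)\gamma_iz_i-g.
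$$

The drift of $\sum_{i=1}^pz_iY_i^2$ is therefore at most $-TN+\vartheta^2TN\Sigma_{11}z_1\le-(1-\mu)TN$. Hence

$$
m=\sum_{i=1}^pz_iY_i^2+(1-\mu)\int_S^sTN
$$

is a local supermartingale, and $d\langle m\rangle\le C\epsilon t\,m\,TN\,ds$. By Lemma B.4.1(b), $m_S\le(1+L^C\mu)v_S$. Here the additive error $\mathfrak n(t-S)N_S$ is absorbed using (15).

Stop when $\int_S^sTN$ reaches $4v_S$, and apply Lemma B.3.1 with $\iota=4\epsilon tv_S$. W.h.p. the stopped value of $m$ is at most $(1+L^C\mu)v_S$. So the stop does not occur, and the first bound in (16) holds. The second follows because $Y_1$ is a martingale with bracket $\Sigma_{11}\int\vartheta^2TN$.

Now let $c=0$ and fix $s\in(S,t]$. By (14), the process $m^{-\mu}$ with terminal time $s$ is a local submartingale. Lemmas B.3.1 and B.4.1(b) give, w.h.p.,

$$
\sqrt{N_s}\ge(1-L^C\mu)\sqrt{n_s^S}-L^C\sqrt{v_S}-\mathfrak n\sqrt{N_S}.
$$

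By Fubini's theorem and Markov's inequality, w.h.p. this fails only on a negligible fraction of $[S,t]$. Multiply by $T\sqrt{n^S}$ and integrate. Using $\int T\sqrt{n^S}\le\sqrt{\epsilon tv_S}$ and (15), we get $\int T\sqrt{Nn^S}\ge(1-L^C\mu)v_S$. Expanding the square and using (16) proves (17). □

**Lemma C.0.3** (After the overlap has grown)**.** *Suppose $Y_1(S)^2\ge\sqrt\epsilon\,|Y(S)|^2$, and let $a\ge0$ be $\mathcal F_S$-measurable. Put*

$$
G=a+\frac{|Y_\perp(t)|^2}{Y_1(t)^2},\qquad\bar G=a+c\,u(t,S)+\frac{\sum_iw_i(t,S)Y_i(S)^2}{Y_1(S)^2}.
$$

*Then $\mathbb E[\varphi(G)\mid\mathcal F_S]\simeq\varphi(\bar G)$, and w.h.p. $|\sqrt{\varphi(G)}-\sqrt{\varphi(\bar G)}|\le L^C\epsilon^{1/4}$.*

*Proof.* Rescale so that $Y_1(S)^2=1$. By (15) and (16), w.h.p. we have $\int_S^sTN\le L^C\sqrt\epsilon$ and $|Y_1(s)^2-1|\le L^C\epsilon^{1/4}$ for all $s\le t$. Stop the process if either bound fails. If it is not stopped, replacing $Y_1(t)^2$ by $1$ changes $\varphi(G)$ by a factor $1\pm L^C\epsilon^{1/4}$.

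Take $\alpha=L^{C'}\epsilon^{1/4}$ with $C'$ large. By (14), the stopped process $m^+=a+m^\alpha$ is a local supermartingale and $m^-=a+m^{-\alpha}$ is a local submartingale. Lemma B.4.1(b) gives $m_S^\pm\simeq\bar G$.

By concavity, $\varphi(m^+)$ is a bounded supermartingale. This gives the upper bound on the expectation. Since $y|\varphi''(y)|\le2\varphi(y)$, the process $\varphi(m^-)\exp(C\int_S^sTN)$ is a bounded submartingale. Its exponential factor is at most $1+L^C\sqrt\epsilon$, which gives the lower bound. The last assertion is Lemma B.3.1 applied to $m^\pm$ with $\iota=L^C\sqrt\epsilon$. □

A small risk can be dominated by rare paths on which the first coordinate stays close to zero. We therefore need its law on very small scales, jointly with the other coordinates. The next proof is a Lindeberg-type replacement in which each step uses half of the remaining variance.

**Lemma C.0.4** (Local Gaussian comparison)**.** *Let $Y$ have type 0. Let $\psi:\mathbb R\to[0,1]$ be a random function, determined by the path of $W_\perp$, with Lipschitz constant at most $e^{30L}$. Then*

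$$
|\mathbb E\psi(Y_1(t))-\mathbb E\psi(Z_1(t))|\le L^C\sqrt\mu\ \mathbb E\psi(Z_1(t))+\mathfrak n.
$$

*Proof.* Write $W_1=W^\parallel+W^\circ$, where $W^\parallel$ is a linear function of $W_\perp$ and $W^\circ$ is independent of $W_\perp$. The variance rate of $W^\circ$ is $\nu=1/(\Sigma^{-1})_{11}\ge\kappa\Sigma_{11}$.

Let $S_0=0$, and abbreviate $n^j=n^{S_j}$ and $v_j=v_{S_j}$. Define $S_{j+1}\in(S_j,t)$ by $\int_{S_{j+1}}^tTn^j=v_j/2$. It is $\mathcal F_{S_j}$-measurable, hence a stopping time. Put

$$
X_j=Y_1(S_j)+\int_{S_j}^t\sqrt{Tn^j}\,dW_1.
$$

Since $n^0=\beta$, we have $X_0=Z_1(t)$. Also

$$
X_{j+1}-X_j=\int_{S_j}^{S_{j+1}}\sqrt T\big(\vartheta\sqrt N-\sqrt{n^j}\big)dW_1+\int_{S_{j+1}}^t\sqrt T\big(\sqrt{n^{j+1}}-\sqrt{n^j}\big)dW_1.\tag{18}
$$

Apply (17) at $S_j$ and at $S_{j+1}$. W.h.p. the distance between $\sqrt{n^j}$ and $\sqrt{n^{j+1}}$ in $L^2([S_{j+1},t],T\,ds)$ is at most $L^C\sqrt\mu(\sqrt{v_j}+\sqrt{v_{j+1}})$. Consequently $v_{j+1}=(1\pm L^C\sqrt\mu)v_j/2$, and the martingale in (18) has bracket at most $L^C\mu\Sigma_{11}v_j$.

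Condition on $\mathcal F_{S_{j+1}}$ and the whole path of $W_\perp$. Then $\psi$ is fixed, and $X_j$, $X_{j+1}$ are Gaussian with variances $\nu v_j/2$ and $\nu v_{j+1}$. The difference of their means is (18) with $W^\parallel$ in place of $W_1$ in the second integral. In the original filtration this is a martingale with no larger bracket. So w.h.p. the means differ by at most $L^C\sqrt\mu\sqrt{\nu v_j}$.

On this event, the two conditional densities agree up to a factor $1\pm L^C\sqrt\mu$ within $C\sqrt L$ standard deviations. Their remaining mass is negligible. Therefore

$$
|\mathbb E\psi(X_{j+1})-\mathbb E\psi(X_j)|\le L^C\sqrt\mu\ \mathbb E\psi(X_j)+\mathfrak n.
$$

Iterate up to $j=\lceil CL\rceil$. W.h.p. $v_j\le(2/3)^j$. By (16) and a Gaussian tail bound, w.h.p. $|X_j-Y_1(t)|\le L^C\sqrt{v_j}$, which is negligible. The Lipschitz bound finishes the proof. □

**Lemma C.0.5** (Coupling the other coordinates)**.** *Let $Y$ have type 0 with $\mu\le L^C\sqrt\epsilon$, and let $\chi$ be small. For integers $1\le n\le CL$ and all $s\le t$,*

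$$
\|Y_\perp(s)-Z_\perp(s)\|_{2n}^2\le L^C(\epsilon+\chi)\beta_s+\mathfrak n.
$$

*Proof.* Put $D=Y_\perp-Z_\perp$, $y_s=\|D(s)\|_{2n}^2$ and $g=\vartheta|Y_\perp|-\sqrt\beta$. Then

$$
dD=-[\theta\Gamma D+(\theta-1)\Gamma Z_\perp]\,dq+\sqrt T\,g\,dW_\perp.
$$

Fix $s$. Set $\alpha=\alpha_0/(4L)$, so that $\alpha\ge2\mu$. Let $\pi_i(q)=e^{-2(1-\alpha)\gamma_i(s-q)}$ and $m=\sum_i\pi_iD_i^2$. Since $2\mu|D_iZ_i|\le\alpha D_i^2+\mu^2Z_i^2/\alpha$, the drift of $m$ is at most

$$
\frac{\mu^2}\alpha\sum_i\gamma_i\pi_iZ_i^2+K^{[\alpha]}(s,q)\,g^2.
$$

By the definition of $\omega$, we have $d\langle m\rangle\le4\omega\,m\,K^{[\alpha]}(s,q)g^2dq$. Itô's formula for $m^n$ and Hölder's inequality yield

$$
y_s\le\frac{\mu^2}\alpha\int_0^s\sum_i\gamma_i\pi_i\|Z_i(q)\|_{2n}^2\,dq+(1+2n\omega)\int_0^sK^{[\alpha]}(s,q)\|g_q\|_{2n}^2\,dq.\tag{19}
$$

We have $\|Z_i\|_{2n}^2\le2n\mathbb EZ_i^2$ and $e^{-2\gamma_i(s-q)}\mathbb EZ_i(q)^2\le\mathbb EZ_i(s)^2$. Where $\gamma_i(s-q)\le CL$, this gives $\pi_i\mathbb EZ_i(q)^2\le C\,\mathbb EZ_i(s)^2$. The remaining range contributes a negligible amount by (7). Thus the first term of (19) is at most $L^C\epsilon\beta_s+\mathfrak n$.

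Next, $\|\operatorname{Cov}Z_\perp\|\le\omega K\beta$ and $|g|\le\vartheta|D|+\big|\vartheta|Z_\perp|-\sqrt\beta\big|$. By (11) and Young's inequality,

$$
\|g\|_{2n}^2\le e^{2\alpha}y+L^C(\epsilon\beta+\omega K\beta).
$$

With $\tilde K=(1+2n\omega)e^{2\alpha}K^{[\alpha]}$, we obtain

$$
y\le\tilde Ky+L^C\big(\epsilon\beta+\epsilon\tilde K\beta+\omega\tilde KK\beta\big)+\mathfrak n.\tag{20}
$$

**Case $\chi=\omega$** Here $1+2n\omega\le e^\alpha$, so $\tilde K\le K^{[4\alpha]}$. Lemma B.4.1(c) gives $\sum_{j\ge0}\tilde K^j\beta\le L^C\beta+\mathfrak n$. Since $K\beta\le\beta$, iterating (20) proves the claim.

**Case $\chi=\rho$** Here $\tilde K$ has norm at most $1/2$. For $\gamma_i\le\gamma_j$ and $\ell\ge0$, write $\gamma_j=(\gamma_j-\gamma_i)+\gamma_i$ to get

$$
2\gamma_j\int_0^\ell e^{-2\gamma_i(\ell-q)-2\gamma_jq}\,dq\le(1+2\gamma_i\ell)\,e^{-2\gamma_i\ell}.
$$

Summing over pairs of coordinates gives

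$$
K^2(q+\ell,q)\le2\rho\,T_q\sum_i\Sigma_{ii}(1+2\gamma_i\ell)\,e^{-2\gamma_i\ell}.
$$

Splitting again at $\gamma_i\ell=CL$, we get the kernel bounds $K^2\le L^C\rho K+\mathfrak n$ and $\tilde K\le L^CK+\mathfrak n$. Hence

$$
\tilde K\beta\le L^CK\beta+\mathfrak n,\qquad \tilde KK\beta\le L^C\rho\,K\beta+\mathfrak n.
$$

Iterating (20) now gives a geometric series with sum at most $L^C(\epsilon+\rho)\beta+\mathfrak n$. □

**Proposition C.0.6** (One window)**.** *Let $Y$ have type 1, and put $G=|Y_\perp(t)|^2/Y_1(t)^2$.*

*(a) If $f_0\ge\sqrt\epsilon$, then $\mathbb E\varphi(G)\simeq\varphi(u_t+\beta_t/f_0)\simeq R_t$.*

*(b) If $\beta_t\le e^{-40L}$, then*

$$
|\mathbb E\varphi(G)-\varphi(u_t)|\le L^C\epsilon^{1/4}\varphi(u_t)+e^{-4L},\qquad
\mathbb P\Big(\big|\sqrt{\varphi(G)}-\sqrt{\varphi(u_t)}\big|>L^C\epsilon^{1/4}\Big)\le e^{-4L}.
$$

*Also $|R_t-\varphi(u_t)|\le e^{-4L}$, and this last bound needs no restriction on $t$.*

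*(c) If $f_0<\sqrt\epsilon$, $\beta_t>e^{-40L}$, $\mu\le L^C\sqrt\epsilon$ and $\chi$ is small, then*

$$
|\mathbb E\varphi(G)-R_t|\le L^C(\epsilon+\chi)^{1/4}R_t+\mathfrak n.
$$

*Proof.* Write $Z=Z(t)$.

**Proof of (a)** The first relation is Lemma C.0.3 with $S=0$. For the second, note that $\|\operatorname{Cov}Z\|\le C\epsilon t$. So w.h.p. $Z_1^2=(1\pm L^C\epsilon^{1/4})f_0$, and $R_t\simeq\mathbb E\varphi(X)$ with $X=u_t+|Z_\perp|^2/f_0$. The mean of $X$ is $\bar X=u_t+\beta_t/f_0$, and $\operatorname{Var}X\le L^C\sqrt\epsilon\,\bar X$ by (11). Finally,

$$
0\le\varphi(\bar X)-\mathbb E\varphi(X)=\mathbb E\frac{(X-\bar X)^2}{(1+\bar X)^2(1+X)}\le L^C\sqrt\epsilon\,\varphi(\bar X).
$$

**Reduction to type 0** Suppose $f_0<\sqrt\epsilon$. Let $S$ be the first time that $Y_1^2\ge\sqrt\epsilon|Y|^2$, or $t$ if there is none. Let $(U,J)$ equal $(Y_1,Y_\perp)$ up to $S$. After $S$, let it follow the type 0 equation with $\theta=\vartheta=1$. Before $S$ we have $1\le|Y|^2/|Y_\perp|^2\le(1-\sqrt\epsilon)^{-1}$. So $(U,J)$ has type 0 on all of $[0,t]$, with $3\mu$ in place of $\mu$.

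Put $G'=u(t,S)+|J_t|^2/U_t^2$. On $\{S=t\}$ we have $G'=G$. On $\{S<t\}$, apply Lemma C.0.3 to $Y$ with $a=0$ and to $(U,J)$ with $a=u(t,S)$. Both applications have the same $\bar G$. Hence

$$
\mathbb E\varphi(G)\simeq\mathbb E\varphi(G'),\qquad\big|\sqrt{\varphi(G)}-\sqrt{\varphi(G')}\big|\le L^C\epsilon^{1/4}\ \text{ w.h.p.}\tag{21}
$$

For each fixed $s$, (15) and (16) show that w.h.p. on $\{s<S\}$ we have $U_t^2\le4\sqrt\epsilon|J_s|^2$. Now $u_t-u(t,S)=\int_0^S\mathcal K(t,s)\,ds$. The contribution of the exceptional times to this integral has negligible expectation. Therefore, w.h.p.,

$$
u_t+\frac{|J_t|^2-\Lambda}{U_t^2}-\mathfrak n\le G'\le u_t+\frac{|J_t|^2}{U_t^2},\qquad\Lambda=4\sqrt\epsilon\int_0^t\mathcal K(t,s)|J_s|^2ds.\tag{22}
$$

If $U_t=0$, then $G'=\infty$ and we regard both bounds as true.

**Proof of (b)** We claim that $\mathbb EZ_1^2\ge e^{-L}/8$. This is clear if $f_0\ge\sqrt\epsilon$. Otherwise $\beta_t\ge e^{-2\gamma_pt}/2$ forces $\gamma_pt\ge1$, and the second inequality of (15), valid for every $t$, bounds $\operatorname{Var}Z_1$ from below. By (12),

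$$
\mathbb P(|Z_1|\le2e^{-6L})\le Ce^{-11L/2}.
$$

Also $\mathbb P(|Z_\perp|^2>e^{-30L})\le e^{-10L}$. Together these prove the assertion about $R_t$.

If $f_0\ge\sqrt\epsilon$, the other assertions follow from Lemma C.0.3. Otherwise, apply Lemma C.0.4 to a Lipschitz cutoff of $[-e^{-6L},e^{-6L}]$ supported in twice that interval. This gives $\mathbb P(|U_t|\le e^{-6L})\le Ce^{-11L/2}$.

By (14) with $\alpha=3\mu$, we have $\mathbb E|J_s|^2\le2\beta_s+\mathfrak n$. Lemma B.4.1(c) then gives $\mathbb E(|J_t|^2+\Lambda)\le e^{-39L}$. By Markov's inequality and (22), $|G'-u_t|\le e^{-17L}$ outside an event of probability $Ce^{-11L/2}$. Now use (21).

**Proof of (c)** Put $z=|Z_\perp|$, $\zeta=L^C(\epsilon+\chi)^{1/4}$ and $y=\zeta\sqrt{\beta_t}$. Then $y\ge e^{-21L}$. Lemma C.0.5 gives $\|J_s\|_{2n}^2\le L^C\beta_s+\mathfrak n$, so $\|\Lambda\|_n\le L^C\sqrt\epsilon\,\beta_t+\mathfrak n$ by Lemma B.4.1(c). Markov's inequality with $n=\lceil CL\rceil$ shows that w.h.p. $|J_t-Z_\perp|\le y$ and $\Lambda\le y^2$.

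By (22), w.h.p. $\psi^-(U_t)-\mathfrak n\le\varphi(G')\le\psi^+(U_t)$, where

$$
\psi^+(\xi)=\varphi\Big(u_t+\frac{(z+y)^2}{\xi^2}\Big),\qquad\psi^-(\xi)=\Big(1-\frac{2y}z\Big)_+\varphi\Big(u_t+\frac{z^2}{\xi^2}\Big).
$$

Both functions are determined by $W_\perp$ and are $(1/y)$-Lipschitz. Lemma C.0.4 gives $\mathbb E\psi^\pm(U_t)\simeq\mathbb E\psi^\pm(Z_1)$. It remains to compare these expectations with $R_t$.

Condition on $Z_1$, which w.h.p. is within $C\sqrt L$ standard deviations of its mean. At least a fraction $\kappa$ of its variance comes from $W^\circ$. So the conditional covariance of $Z_\perp$ dominates $\kappa\operatorname{Cov}Z_\perp$. The conditional mean differs from $\mathbb EZ_\perp$ by at most $C(L\operatorname{tr}\operatorname{Cov}Z_\perp)^{1/2}$. It follows that $\beta_t\le L^C\,\mathbb E[z^2\mid Z_1]$.

By (12), $\mathbb P(z\le ay\mid Z_1)\le L^C\zeta a$ for all $a>0$. Integrating, and using $\log(1/\zeta)\le L$, gives

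$$
\mathbb E[\min(1,y/z)\mid Z_1]\le L^C\zeta.
$$

Let $F(z)=\varphi(u_t+z^2/Z_1^2)$. Since $F$ is increasing and $F(az)\le a^2F(z)$ for $a\ge1$,

$$
|\psi^\pm(Z_1)-F(z)|\le3F(z)\min(1,y/z)+F(2y)\mathbf 1_{\{z<y\}}.
$$

An increasing and a decreasing function of $z$ have nonpositive covariance. So the first term has conditional mean at most $L^C\zeta\,\mathbb E[F(z)\mid Z_1]$. The same holds for the second term, because $\mathbb P(z\ge2y\mid Z_1)\ge1/2$ implies $F(2y)\le2\mathbb E[F(z)\mid Z_1]$. Since $\mathbb EF(z)=R_t$, part (c) follows. □

*Proof of Theorem 1.* Let $\ell=C_0L$. By Lemma B.4.1(a), we can choose $C_0$ so that $w_i(s,q)$ and $u_s-u(s,q)$ are at most $e^{-40L}$ whenever $s-q\ge\ell$. By Lemma B.2.2, we can require the corresponding bounds for all restarted problems too. These satisfy Assumption B.1.1 with $\kappa/2$, and their clocks differ from the original one by bounded factors.

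**Change of measure** On any window of length $O(L)$, remove the last drift of (8) by Girsanov's theorem. The log-likelihood ratio has bracket $\int\theta^2T\,x^T\Sigma x\le C\epsilon L$. Under both measures, its size is w.h.p. at most $L^C\sqrt\epsilon$. So the two expectations of any $[0,1]$-valued functional are related by $\simeq$. Under the new measure, $Y$ solves the type 1 equation with $\vartheta=\theta$. Also $1-f_t=\varphi(G)$.

**Times $t\le\ell$** Lemma B.2.2 gives $|\theta-1|\le C\epsilon\ell$, so we may take $\mu=\sqrt\epsilon$. The three parts of Proposition C.0.6 cover all cases and prove (i) and (ii).

**Control of the random norm** Fix $s\in[\ell,t]$. Restart the reference at time $s-\ell$ from the actual norm, and apply Proposition C.0.6(b) conditionally on the past. The restarted $u$ is at most $C\rho'\le C\epsilon\tau$. Thus, outside an event of probability $3e^{-4L}$,

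$$
|E_s|/\tau\le|x_\perp(s)|/\tau\le C\sqrt{\epsilon/\tau}+L^C\epsilon^{1/4}/\tau\le L^C\epsilon^{1/4}.
$$

Insert this in (9). Times $q\le\ell$ contribute at most $2\epsilon\ell$. The exceptional later times contribute at most $Ce^{-4L}$ in expectation. By Markov's inequality and $e^{-L}\le\epsilon$, for every $s\le t$,

$$
\mathbb P\big(|\varsigma_s|>L^C\epsilon^{1/4}\big)\le Ce^{-3L}.\tag{23}
$$

No union bound over time is taken, so (23) does not deteriorate as $s$ grows.

**Times $t>\ell$** Condition on $\mathcal F_{t-\ell}$ and discard the event in (23) for $s=t-\ell$. By Lemma B.2.2, $|\theta-1|\le L^C\epsilon^{1/4}$ throughout $[t-\ell,t]$. Apply Proposition C.0.6(b) on this window, now with the original reference rate and $\mu=L^C\epsilon^{1/4}$. This gives (5) and (6) with $\varphi(u(t,t-\ell))$ as the prediction and $Ce^{-3L}$ in place of $e^{-L}$.

By the choice of $\ell$ and the last bound of Proposition C.0.6(b), this prediction is within $2e^{-4L}$ of both $\varphi(u_t)$ and $R_t$. When $f_0\ge\sqrt\epsilon$, it is equally close to $\varphi(u_t+\beta_t/f_0)$. All three parts follow on taking $C>C_0$. □

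## D PROOF OF THE RESULTS FOR CONSTANT HYPERPARAMETERS

We return to the original units and take constant $\eta,\lambda>0$. Put

$$
\Delta=\sqrt{2\eta\lambda},\qquad M_*=\sqrt{\frac{\eta\tau}{2\lambda}},\qquad h_*=\frac\Delta{\sqrt\tau},\qquad\rho_*=\frac{\Delta}{2\sqrt\tau}\sum_{i\ge2}\frac{\Sigma_{ii}}{a_i-a_1}.
$$

By (2), $\hat M$ tends monotonically to $M_*$, and $\hat h$ to $h_*$.

### D.1 THE WHOLE RISK CURVE

**Corollary D.1.1.** *Fix $A$ and $\Sigma\succ0$, and keep $M_0/M_*$ in a compact subset of $(0,\infty)$. As $\Delta\to0$,*

$$
\sup_{x(0)}\ \sup_{t\ge1}\Big|\frac{r_t}{R_t}-1\Big|=O\big(\Delta^{1/4}\log^C(1/\Delta)\big).
$$

*Proof.* The quantities $\hat h,\epsilon,\rho$ are all of order $\Delta$, uniformly in time. For $t\ge1$, we have $R_t\ge\varphi((K1)_t)$, which is at least a constant times $\Delta^2$. Apply Theorem 1(i) with $L=3\log(1/\Delta)$. □

### D.2 EQUILIBRIUM RISK AND THE CRITICAL ANGULAR UPDATE

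**Corollary D.2.1.** *Assume conditions 1 and 2 of Assumption B.1.1. Put $\epsilon_*=h_*\|\Sigma\|/\gamma_2$ and $L=2+3\log_+(\gamma_p/(\Sigma_{11}h_*))$. There is $C=C(\kappa)$ such that, if $\delta=L^C\epsilon_*^{1/4}\le1$, the following hold for every initial direction and norm.*

1. *If $\rho_*\le1-\kappa$, then $\limsup_{t\to\infty}|r_t/\rho_*-1|\le\delta$.*
2. *If $\rho_*\ge1$, then $\liminf_{t\to\infty}r_t\ge1-C\sqrt{\epsilon_*\gamma_p/\gamma_2}$.*

*Proof.* For the first part, restart at a time when $\hat h$ is sufficiently close to $h_*$. The bounds (10) use only condition 1. So the restarted problem satisfies Assumption B.1.1 with $\kappa/2$, and its rate is comparable to $h_*$, whatever the past. Its reference rate tends to $h_*$, so $K1\to\rho_*$.

Taking upper and lower limits in $u=K(1+u)$ gives $u_t\to\rho_*/(1-\rho_*)$, that is, $\varphi(u_t)\to\rho_*$. Apply Theorem 1(iii) and average over the past. The additive error is absorbed because $e^{-L}\le C\epsilon_*\rho_*$.

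For the second part, use the units of Section B.2 and equation (8). Put

$$
q=Y_1^2+\sum_i\frac{Y_i^2}{2\gamma_i},\qquad F=Y_1^2/q.
$$

Then $f\le F\le1$, $|Y|^2\le2\gamma_pq$ and $|\nabla F|\le C/\sqrt q$. The Hessian of $F$ is $-(Y_1^2/q^2)\operatorname{diag}(0,\gamma_2^{-1},\dots,\gamma_p^{-1})$ plus a matrix of rank at most two and norm at most $C/q$.

At large times, (10) gives $\theta T\sum_i\Sigma_{ii}/(2\gamma_i)\ge1-C\epsilon_*$. The drift of $F$ is therefore at most

$$
\theta\,\frac{Y_1^2}{q^2}\big(|Y_\perp|^2-|Y|^2\big)+C\epsilon_*\gamma_p=-\theta F^2+C\epsilon_*\gamma_p.
$$

By Jensen's inequality, $\frac d{ds}\mathbb EF\le-\sqrt\kappa\,(\mathbb EF)^2+C\epsilon_*\gamma_p$. Hence $\limsup\mathbb EF\le C\sqrt{\epsilon_*\gamma_p}$. □

To leading order, the equilibrium risk thus depends on $\Sigma$ only through its diagonal in the eigenbasis of $A$, even when the two matrices do not commute. For isotropic noise, the harmonic mean of the gaps replaces the two extreme gaps in the source's bounds. When the error terms above are small, learning stops at the critical angular update

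$$
\Delta_c=2\sqrt\tau\Big/\sum_i\frac{\Sigma_{ii}}{\gamma_i}.
$$

## E PROOF OF THE RESULT ON LEARNING RATE DECAY

The source gives a sufficient condition, under a tail hypothesis, for the risk to fall and then rise again. It calls this escaping behavior. Theorem 1 determines the full shape of this behavior after a step decay.

**Corollary E.0.1** (Profile of the escape)**.** *Fix $A$, $\Sigma\succ0$ and $k>1$. Start from $M_0=M_*$, and replace $\eta$ by $\eta/k$ at a time $t_0\ge\Delta^{-2}$. Let $\Delta,h_*,\rho_*$ denote the values before the decay, and let $\pi_i\propto\Sigma_{ii}/\gamma_i$ sum to one. As $\Delta\to0$, uniformly in $x(0)$ and $t\ge0$,*

$$
\frac{r_{t_0+t}}{\rho_*}=\Big(1-\frac1k\Big)\sum_i\pi_ie^{-2\gamma_ih_*t/k}+\frac1{\sqrt{k+(k^2-k)e^{-2\Delta^2t/k}}}+o(1).\tag{24}
$$

*In particular, the risk falls from $\rho_*$ to $(1+o(1))\rho_*/k$ on the time scale $\Delta^{-1}$. It then rises to $(1+o(1))\rho_*/\sqrt k$ on the time scale $\Delta^{-2}$.*

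*Proof.* Solving (2) shows that $\hat h_{t_0+t}/h_*$ equals the second term of (24). Theorem 1(iii) with $L=3\log(1/\Delta)$ gives $r=(1+o(1))K1$ after time $t_0$, since $\rho=O(\Delta)$. Integration by parts gives

$$
(K1)_s=\sum_i\frac{\Sigma_{ii}}{2\gamma_i}\Big[\hat h_s-h_*e^{-2\gamma_iH_s}-\int_{(0,s]}e^{-2\gamma_i(H_s-H_q)}\,d\hat h_q\Big].
$$

Take $s=t_0+t$. The second term in the bracket is $o(\Delta)$. The jump of $\hat h$ at $t_0$ contributes $(1-1/k)h_*e^{-2\gamma_i(H_s-H_{t_0})}$. Away from the jump, $|d\hat h/dq|=O(\Delta^3)$, which contributes $O(\Delta^2)$. Finally,

$$
0\le H_s-H_{t_0}-h_*t/k\le C\Delta^3t^2,
$$

so replacing $H_s-H_{t_0}$ by $h_*t/k$ changes each exponential by $O(\Delta)$. Dividing by $\rho_*$ gives (24). □

## References

Anonymous. Appendix to a paper under double-blind review on the noisy Rayleigh quotient. (The source paper.)

Y. Bakhtin. Exit asymptotics for small diffusion about an unstable equilibrium. *Stochastic Processes and their Applications*, 2008. arXiv:math/0701569.

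Y. Bakhtin and Z. Pajor-Gyulai. Tails of exit times from unstable equilibria on the line. arXiv:1810.05341, 2018.

G. Ben Arous, A. Dembo, and A. Guionnet. Aging of spherical spin glasses. *Probability Theory and Related Fields*, 120, 2001.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

Y. Chen, G. Giapitzakis, and Y. Shen. Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model. arXiv:2612.23526, 2026.

L. F. Cugliandolo and D. S. Dean. Full dynamical solution for a spherical spin-glass model. *Journal of Physics A*, 28, 1995.

R. Gheissari, C. Grant, and T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008, 2026.

J. Graldi, A. Orvieto, and A. Koloskova. From learning rates to rotational schedules: finite-horizon theory on the sphere. arXiv:2611.29579, 2026.

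A. Itin. Finite-step statistical mechanics of scale-invariant learning: spectral equations of state and curvature transport. arXiv:2610.38012, 2026.

C. J. Li, M. Wang, H. Liu, and T. Zhang. Diffusion approximations for online principal component estimation and global convergence. *NeurIPS*, 2017. arXiv:1808.09645.

Z. Li, K. Lyu, and S. Arora. Reconciling modern deep learning with traditional optimization analyses: the intrinsic learning rate. *NeurIPS*, 2020.

Z. Li, T. Wang, and D. Yu. Fast mixing of stochastic gradient descent with normalization and weight decay. *NeurIPS*, 2022.

T. Liang, S. Sen, and P. Sur. High-dimensional asymptotics of Langevin dynamics in spiked matrix models. arXiv:2204.04476, 2022.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

T. van Laarhoven. L2 regularization versus batch and weight normalization. arXiv:1706.05350, 2017.

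R. Wan, Z. Zhu, X. Zhang, and J. Sun. Spherical motion dynamics: learning dynamics of normalized neural network using SGD and weight decay. *NeurIPS*, 2021.
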